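\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{df}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Lack of null controllability on Lipschitz domains]{Lack of null controllability for heat equations with Robin boundary conditions on Lipschitz domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
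For every dimension $N\geq3$ and every constant Robin coefficient $\beta\in\R$, including the Neumann case $\beta=0$, we construct a bounded Lipschitz domain, depending on $\beta$, on which the heat equation is not null controllable. This holds in every time and for every control region compactly contained in the domain. On the same domain, null controllability fails for the forward stochastic heat equation with two controls and for the backward one, and the Lebeau--Robbiano spectral inequality fails. The main step is to construct, in a Lipschitz epigraph of $\R^3$, an eigenfunction whose tail has energy at most $Ce^{-c|x|^\gamma}$, for any prescribed $\gamma\geq 3$.
\end{abstract}
\maketitle
\noindent{\it Keywords:} Heat equation, Stochastic parabolic equations, Null controllability, Robin boundary conditions, Lipschitz domains, Carleman estimates.

\section{Introduction and main results}
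Let $G\subset\R^N$ be a bounded Lipschitz domain. By this we mean that near each point of its boundary $\Gamma$, after a rotation, $G$ is the epigraph of a Lipschitz function. Let $G_0\subset G$ be open, let $T>0$ and $\beta\in\R$, and put $Q=(0,T)\times G$ and $\Sigma=(0,T)\times\Gamma$. Let $W$ be a real Brownian motion. For a Hilbert space $\mathcal X$, we write $L^2_{\mathcal F}(0,T;\mathcal X)$ for the square integrable $\mathcal X$-valued processes adapted to the augmented filtration of $W$.

We consider the forward equation
\begin{equation}\label{fwd}
\begin{cases}
dy-\Delta y\,dt=\one_{G_0}u\,dt+(a_2y+v)\,dW(t)&\text{in }Q,\\
\partial_\nu y+\beta y=0&\text{on }\Sigma,\\
y(0)=y_0&\text{in }G,
\end{cases}
\end{equation}
and the backward equation
\begin{equation}\label{bwd}
\begin{cases}
dy+\Delta y\,dt=\one_{G_0}u\,dt+Y\,dW(t)&\text{in }Q,\\
\partial_\nu y+\beta y=0&\text{on }\Sigma,\\
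y(T)=y_T&\text{in }G.
\end{cases}
\end{equation}
Here $a_2$ is bounded and adapted, and the controls are $u\in L^2_{\mathcal F}(0,T;L^2(G_0))$ and $v\in L^2_{\mathcal F}(0,T;L^2(G))$. The underlying deterministic problem is
\begin{equation}\label{det}
y_t-\Delta y=\one_{G_0}u\ \text{ in }Q,\qquad \partial_\nu y+\beta y=0\ \text{ on }\Sigma,\qquad y(0)=y_0\ \text{ in }G.
\end{equation}

When $\Gamma$ is of class $C^2$, Boulite, Elgrou and Maniar \cite{BEM} prove that \eqref{fwd} and \eqref{bwd} are null controllable for every $T>0$ and every nonempty $G_0\Subset G$. They allow the Robin coefficient and the lower order coefficients to be merely bounded. The weak formulation of these problems needs only a Lipschitz boundary, so one may ask whether the boundary can be rough as well. Our first result shows that it cannot, even for \eqref{det}.

\begin{thm}\label{thm1}
Let $N\geq3$ and $\beta\in\R$. There exist a bounded Lipschitz domain $G\subset\R^N$ and $y_0\in L^2(G)$ with the following property. For every $T>0$, every open set $G_0\Subset G$ and every $u\in L^2((0,T)\times G_0)$, the solution of \eqref{det} satisfies $y(T)\neq0$.

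If $N=3$, there is a point $x_0\in\Gamma$ such that this holds for every open set $G_0\subset G$ with $x_0\notin\overline{G_0}$.
\end{thm}

\begin{thm}\label{thm2}
Let $N$, $\beta$, $G$, $y_0$ and $G_0$ be as in Theorem \ref{thm1}, and let $T>0$. No pair $(u,v)$ gives $y(T)=0$ almost surely in \eqref{fwd}. If $y_T=y_0$, no control $u$ gives $y(0)=0$ in \eqref{bwd}.
\end{thm}

The Lebeau--Robbiano inequality states that $|f|_{L^2(G)}\leq Ce^{C\sqrt\mu}|f|_{L^2(G_0)}$ for sums $f$ of eigenfunctions with eigenvalues at most $\mu$. In the class of Lipschitz domains, no fixed power of $\mu$ can replace $\sqrt\mu$.

\begin{thm}\label{thm3}
Let $N\geq3$, $\beta\in\R$ and $\sigma>0$. The domain in Theorem \ref{thm1} can be chosen so that the following holds. There are numbers $\mu_j\to\infty$ and sums $f_j$ of Robin eigenfunctions with eigenvalues in $[\mu_j-1,\mu_j+1]$ such that, for each $G_0$ as in Theorem \ref{thm1} and all large $j$,
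$$|f_j|_{L^2(G)}=1,\qquad |f_j|_{L^2(G_0)}\leq e^{-\mu_j^\sigma}.$$
\end{thm}

\begin{rmk}
The domain depends on $\beta$ and $\sigma$, and its Lipschitz constant is very large. We make no claim for $N=2$, for Dirichlet conditions, or for boundaries with a small Lipschitz constant.
\end{rmk}

Null controllability of the heat equation on smooth domains is due to Lebeau and Robbiano \cite{LR} and to Fursikov and Imanuvilov \cite{FI}. Bounded Robin coefficients were treated in \cite{FGGP}. For stochastic equations, see \cite{TZ} for Dirichlet conditions, \cite{Yan,BEM} for Robin conditions, and \cite{LW} for a recent approach through samplewise controllability. The counterexample of \cite{HL} concerns another obstruction, namely the absence of the control $v$.

Two results on less regular boundaries are closest to ours. Burq and Moyano \cite{BM} treat Dirichlet and Neumann conditions on $W^{2,\infty}$ manifolds with Lipschitz metrics. Apraiz, Escauriaza, Wang and Zhang \cite{AEWZ} prove the spectral inequality for the Dirichlet Laplacian on Lipschitz domains that are locally star-shaped. We know of no earlier example of a bounded Lipschitz domain on which the heat equation with Neumann or Robin conditions fails to be null controllable from an open set.

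The three theorems follow from the existence of a very rapidly decaying trapped mode. We write $x=(x',x_3)\in\R^2\times\R$.

\begin{thm}\label{thm4}
For every $\gamma\geq3$ there are $L_0,\kappa_0,c>0$ such that the following holds for $|\kappa|\leq\kappa_0$. There exist an $L_0$-Lipschitz function $h:\R^2\to\R$ with $h(x')\geq8|x'|-L_0$, and a real function $U\in H^1(\cO)$ on $\cO=\{x_3>h(x')\}$, such that $|U|_{L^2(\cO)}=1$,
\begin{equation}\label{eig}
\int_\cO(\nabla U\cdot\nabla\varphi-U\varphi)\,dx+\kappa\int_{\partial\cO}U\varphi\,d\sigma=0\qquad\text{for all }\varphi\in H^1(\cO),
\end{equation}
and
\begin{equation}\label{decay}
\int_{\cO\cap\{x_3>\rho\}}(U^2+|\nabla U|^2)\,dx\leq L_0e^{-c\rho^\gamma}\qquad\text{for all }\rho\geq0.
\end{equation}
\end{thm}

Here is the idea of the proof. In a narrow cone, the equation $\Delta V+V=0$ has solutions with the decay \eqref{decay}, but they have a nonzero flux through the boundary. We supply this flux by attaching thin vertical fins to the cone. If $k$ is the local decay rate, a fin of length $R/k$ joins two places where the sizes of $V$ differ by a factor $e^R$. An extremely thin fin is then negligible at its lower end, yet delivers a flux of the required size at its upper end. The position of the lower end fixes the sign of this flux, and the thickness fixes its size. The same $R$ works at all heights, so the boundary stays Lipschitz. Near the vertex we use finitely many resonant needles instead. A Carleman estimate and a fixed point argument remove the remaining error exactly.

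Several ingredients have precedents. Solvability through Carleman estimates is classical \cite[Chapter VIII]{Ho}. The special behavior of narrow cones is known from Escauriaza's example for backward uniqueness; see \cite{LS}. Comb-like Neumann boundaries were studied in \cite{BC}. Tuning a boundary by a fixed point to keep a trapped mode appears in \cite{Na}, and thin resonators of adjustable length appear in \cite{CHN}. Placing quasimodes in a sequence of shrinking regions, as in Section \ref{s7}, is a device used in \cite{CZ}.

Section \ref{s2} introduces the weights and the model fin. Section \ref{s3} contains the Carleman estimate and its consequences. The boundary is built in Section \ref{s4} and estimated in Section \ref{s5}. Theorem \ref{thm4} is proved in Section \ref{s6}, and Theorems \ref{thm1}--\ref{thm3} in Section \ref{s7}. Appendix \ref{sA} contains the computations for the model fin.

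\section{Weak solutions and some preliminary results}\label{s2}
Solutions of \eqref{fwd}--\eqref{det} are the usual variational solutions, square integrable with values in $H^1(G)$, associated with the form
$$\mathfrak a(y,\varphi)=\int_G\nabla y\cdot\nabla\varphi\,dx+\beta\int_\Gamma y\varphi\,d\sigma .$$
We write $A\asymp B$ when $cB\leq A\leq CB$.

\subsection{The cone and the weight}
Fix $\gamma\geq3$. For a large $Z_0$, to be fixed in Section \ref{s3}, put
$$Z=Z_0+x_3,\qquad \Psi=-Z^\gamma+\gamma^2Z^{\gamma-2}|x'|^2.$$
The function $\Psi$ is homogeneous in $(x',Z)$. On the axis $x'=0$,
$$\nabla\Psi=-\gamma Z^{\gamma-1}e_3,\qquad \Psi''=Z^{\gamma-2}\operatorname{diag}\big(2\gamma^2,2\gamma^2,-\gamma(\gamma-1)\big).$$
By continuity, we can fix an integer $n\geq30$ and $\epsilon_1>0$, independent of $Z_0$, with the following properties. Set $\alpha=\pi/n$. If $|x'|\leq Z\tan\alpha$ and $\bn$ is a unit vector within $\epsilon_1$ of $\nabla\Psi/|\nabla\Psi|$, then
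\begin{gather}
\Psi\leq-\tfrac12Z^\gamma,\qquad \tfrac\gamma2Z^{\gamma-1}\leq-\partial_3\Psi\leq|\nabla\Psi|\leq2\gamma Z^{\gamma-1},\label{P1}\\
\Psi''+3\gamma^2Z^{\gamma-2}\,\bn\otimes\bn\geq\tfrac32\gamma^2Z^{\gamma-2}I,\qquad \Psi''(\bn,\bn)\geq-\tfrac54\gamma^2Z^{\gamma-2}.\label{P2}
\end{gather}
Define
$$d(x)=x_3-|x'|\cot\alpha,\qquad D=\{d>0\},\qquad S=\partial D.$$
Let $(\rho,\vartheta)$ be the polar coordinates of $x'$, and let $s=\rho/\sin\alpha$. On $S$, the variable $s$ is the arclength along the generators, and $d\sigma=\rho\,ds\,d\vartheta$. Put
$$\psi(s)=-\Psi|_S,\qquad k(s)=\psi'(s).$$
We regard $\psi$ and $k$ as functions of $x'$, and also as functions on $\R^3$ that are constant on vertical lines. By \eqref{P1}, $k\asymp(Z_0+s)^{\gamma-1}$ and $k>2$. Moreover, $|\psi^{(l)}|\leq C_l(Z_0+s)^{\gamma-l}$, so that
\begin{equation}\label{slow}
|\nabla(1/k)|\leq C(Z_0+s)^{-\gamma}.
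\end{equation}
These constants do not depend on $Z_0$. The natural length scale near $S$ is $1/k$.

\subsection{The model fin}
Let $\mathsf T_\ell$ be the plane sector $\{0<r<\ell,\ 0<\theta<\alpha/2\}$ in polar coordinates. The model fin is the prism $\mathsf T_\ell\times(-w/2,w/2)$, whose third coordinate is denoted by $z$. Its \emph{mouth} is the face $\theta=0$, with coordinates $(r,z)$.

For a trace $a$ on the mouth, let $\cD^0(a,a)$ be the minimum of $\int|\nabla A|^2$ over all $H^1$ extensions $A$ of $a$ to the prism, and let $\cD^0(\cdot,\cdot)$ be the associated symmetric form. Write $\bar a(r)$ for the mean of $a$ in $z$, and set
$$\|a\|_*^2=\cD^0(a,a)+\iint a^2\,dr\,dz,\qquad E_R=e^RR^{-n-1}.$$
For a continuous function $V$ on the mouth, define
\begin{equation}\label{sensor}
\sigma_\ell(V)=\frac{2n^2}{\pi}\int_{2\ell/3}^\ell\big(r^{-n-1}+\ell^{-2n}r^{n-1}\big)V(r,0)\,dr.
\end{equation}
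The next result is proved in Appendix \ref{sA}. It says that, in the presence of an exponential weight, a fin reads the number $\sigma_\ell(V)$ at one end and produces a source with profile $r^{n-1}$ at the other.

\begin{prop}\label{model}
Let $K\geq1$, $R\geq10$, $R-1\leq\ell\leq R+3$ and $0<w\leq1/K$. Let $\omega(r)$ and $V(r,z)$ be Lipschitz functions with
$$K^{-1}\leq e^r\omega\leq K,\qquad|\omega'|\leq K\omega,\qquad|V|+|\nabla V|\leq Ke^r.$$
Put $\mathsf m(r)=e^{-r/2}+e^{-(\ell-r)/2}$. Then, for every trace $a$,
\begin{gather}
\|\omega^{\pm1}a\|_*\leq C_R\|a\|_*,\qquad\|V\|_*\leq C_Rw^{1/2},\label{M1}\\
\cD^0(a/\omega,\omega a)\geq-CwE_R\int_0^\ell\mathsf m\,\bar a^2\,dr,\label{M2}
\end{gather}
and
\begin{equation}\label{M3}
\begin{aligned}
&\Big|\cD^0(V,\omega a)+w\,\sigma_\ell(V)\int_0^{\ell/3}r^{n-1}\omega\bar a\,dr\Big|\\
&\qquad\leq\big(C(Rw)^{1/2}+C_Rw\big)\|a\|_*+CwE_RR^{-2n}|\bar a|_{L^2(0,\ell)}.
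\end{aligned}
\end{equation}
Here $C$ depends only on $n$ and $K$, and $C_R$ only on $n$, $K$ and $R$.
\end{prop}

\section{Carleman estimate in a narrow cone}\label{s3}
Let $D^+=\{d>-2/k\}$. On this set $|x'|\leq Z\tan\alpha$ and $Z^{\gamma-1}\geq ck$. For $q\in\R^2$, let $\hat q$ be the point of $S$ above $q$, let $k_q=k(q)$, and let $e_q$ be a unit vector with $q=|q|e_q$. Put
$$B_q=\{|x'-q|<1/k_q,\ |d|<1/k\},\qquad \langle x\rangle_q=\big(Z_0^2k_q^{-2}+|x-\hat q|^2\big)^{1/2}.$$
With $m=2\gamma+4$ and $\epsilon_0\in(0,1)$, define
$$\xi=x_3-x'\cdot e_q\cot\alpha+\epsilon_0\langle x\rangle_q,\qquad\Phi=\Psi-m\log\xi.$$

\begin{thm}\label{carl}
One can fix $\epsilon_0$ and $Z_0$ so that, uniformly in $q$, we have $\xi\asymp\langle x\rangle_q$ on $D^+$ and
\begin{equation}\label{C0}
k_q^4\int_{B_q}e^{2\Phi}\varphi^2\,dx\leq C\int_{D^+}e^{2\Phi}|\Delta\varphi+\varphi|^2\,dx\qquad\text{for all }\varphi\in C_c^\infty(D^+).
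\end{equation}
\end{thm}

\begin{proof}
We choose $\epsilon_0$ first. Until the last paragraph, constants may depend on $\epsilon_0$ but not on $Z_0$ or $q$.

By \eqref{slow}, $1/k\leq C\langle x\rangle_q/Z_0$. The linear part of $\xi$ vanishes at $\hat q$ and is at least $d>-2/k$. Hence, for large $Z_0$,
$$\tfrac12\epsilon_0\langle x\rangle_q\leq\xi\leq C_1\langle x\rangle_q,\qquad\xi^{-1}\leq CZ^{\gamma-1}/Z_0,$$
where $C_1=1+1/\sin\alpha$. It follows that $|\nabla\Phi|\asymp Z^{\gamma-1}$, and that $\bn=\nabla\Phi/|\nabla\Phi|$ is within $C/Z_0$ of $\nabla\Psi/|\nabla\Psi|$. The Hessian of $\langle x\rangle_q$ is at most $I/\langle x\rangle_q$, so
$$(-\log\xi)''\geq\xi^{-2}(\nabla\xi\otimes\nabla\xi-C_1\epsilon_0I).$$
Set $\mu=\frac32\gamma^2Z^{\gamma-2}-mC_1\epsilon_0\xi^{-2}$ and $\mathsf h=Z^{\gamma-2}+\xi^{-2}$. From \eqref{P2} we get
\begin{gather}
\Phi''+3\gamma^2Z^{\gamma-2}\bn\otimes\bn\geq\mu I,\label{C1}\\
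\Phi''(\bn,\bn)+\mu\geq\tfrac14\gamma^2Z^{\gamma-2}+m\xi^{-2}\big((\bn\cdot\nabla\xi)^2-2C_1\epsilon_0\big)\geq c\,\mathsf h.\label{C2}
\end{gather}
To prove the last inequality, suppose first that $|x-\hat q|\leq Z\tan\alpha/(8\gamma)$. Since $x'\cdot e_q\geq-|x-\hat q|$,
$$-\nabla\Psi\cdot(-e_q\cot\alpha,1)=-\partial_3\Psi+2\gamma^2Z^{\gamma-2}x'\cdot e_q\cot\alpha\geq\tfrac\gamma4Z^{\gamma-1}\geq\tfrac18|\nabla\Psi|.$$
Thus $(\bn\cdot\nabla\xi)^2\geq1/100\geq4C_1\epsilon_0$ if $\epsilon_0$ is small and $Z_0$ is large. In the remaining case, $\xi^{-2}\leq CZ^{-2}\leq CZ_0^{-\gamma}Z^{\gamma-2}$, and the first term in \eqref{C2} dominates. We also have
\begin{equation}\label{C3}
|\Phi''|+|\mu|\leq C\mathsf h,\qquad|\Delta\mu|+|\Delta^2\Phi|\leq C\mathsf h^2,\qquad\mathsf h\leq CZ_0^{-2}|\nabla\Phi|^2.
\end{equation}

Let $A=e^\Phi\varphi$. Then $e^\Phi\Delta\varphi=I_1+I_2$, where
$$I_1=\Delta A+|\nabla\Phi|^2A,\qquad I_2=-2\nabla\Phi\cdot\nabla A-(\Delta\Phi)A.$$
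Integration by parts gives
\begin{align*}
2\int I_1I_2&=\int4\Phi''(\nabla A,\nabla A)+\big(4\Phi''(\nabla\Phi,\nabla\Phi)-\Delta^2\Phi\big)A^2,\\
\int\mu|\nabla A|^2&=\int\mu|\nabla\Phi|^2A^2-\mu AI_1+\tfrac12(\Delta\mu)A^2.
\end{align*}
By \eqref{C3}, $Z^{\gamma-2}(\bn\cdot\nabla A)^2\leq CZ_0^{-2}(I_2^2+\mathsf h^2A^2)$. Combining these facts with \eqref{C1}--\eqref{C3} and Young's inequality, we obtain, for large $Z_0$,
$$\int(I_1+I_2)^2\geq\int\big(4c\,\mathsf h|\nabla\Phi|^2-C\mathsf h^2\big)A^2\geq c\int\mathsf h|\nabla\Phi|^2A^2.$$
Since $\mathsf h|\nabla\Phi|^2\geq cZ_0^{3\gamma-4}$, we may replace $\Delta$ by $\Delta+1$ after increasing $Z_0$ and decreasing $c$.

Now fix $Z_0$. On $B_q$ we have $\xi\leq C/k_q$, and hence $\mathsf h|\nabla\Phi|^2\geq ck_q^4$. This proves \eqref{C0}.
\end{proof}

For functions $f$ that vanish outside $\{|d|<1/k\}$, define
$$\|f\|_\sharp=\sup_{q\in\R^2}k_q^{-1/2}e^{\psi(q)}|f|_{L^2(B_q)}.$$
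For instance, $|f|\leq k^2e^{-\psi}$ implies $\|f\|_\sharp\leq C$.

\begin{prop}\label{solv}
There is a linear operator $\cP$ such that, whenever $\|f\|_\sharp<\infty$,
$$(\Delta+1)\cP f=f\quad\text{and}\quad|\cP f|\leq C\|f\|_\sharp\,e^{\Psi}\qquad\text{in }\{d>-1/k\}.$$
If $\|f_l\|_\sharp$ is bounded and $f_l\rightharpoonup f$ in $L^2$, then $\cP f_l\to\cP f$ in the sense of distributions.
\end{prop}

\begin{proof}
Choose countably many points $q$ such that the discs $\{|x'-q|<1/k_q\}$ cover $\R^2$ with bounded overlap. Using a fixed measurable partition, write $f=\sum_qf_q$, with $f_q$ vanishing outside $B_q$.

By \eqref{C0}, the functional $e^\Phi(\Delta+1)\varphi\mapsto\int f_q\varphi$ is bounded for the norm of $L^2(D^+)$. Its Riesz representative in the closure of its domain yields a solution $A_q$ of $(\Delta+1)A_q=f_q$ in $D^+$. It depends linearly on $f_q$, and $|e^{-\Phi}A_q|_{L^2}\leq Ck_q^{-2}|e^{-\Phi}f_q|_{L^2}$. With $N_q=1+k_q|x-\hat q|\asymp k_q\xi$, this gives
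$$|e^{-\Psi}N_q^mA_q|_{L^2(D^+)}\leq Ck_q^{-3/2}\|f\|_\sharp.$$

If $d(x)>-1/k$, the ball $B$ with center $x$ and radius $r=cZ^{1-\gamma}$ lies in $D^+$. The functions $e^\Psi$ and $N_q$ vary by bounded factors on $B$, and $(k_qr)^{-1}\leq CN_q^{\gamma-1}$. If $B$ meets $B_q$, then $N_q\leq C$ on $B$ and $r\asymp1/k_q$. Hence the interior estimate
$$|A_q(x)|\leq C\big(r^{-3/2}|A_q|_{L^2(B)}+r^{1/2}|f_q|_{L^2(B)}\big)$$
gives $|A_q|\leq C\|f\|_\sharp e^\Psi N_q^{-4}$. Finally,
$$\sum_qN_q^{-4}\leq C\int_{\R^2}\frac{k(q)^2\,dq}{(1+k(q)|x'-q|)^4}\leq C.$$
Indeed, $k(q)\asymp k(x')$ for $|x'-q|\leq1$, and elsewhere the integrand is at most $|x'-q|^{-4}$. Put $\cP f=\sum_qA_q$. Each term is weakly continuous in $f$, and the series converges locally uniformly, uniformly for bounded $\|f\|_\sharp$.
\end{proof}

We next construct a solution whose integrals along the generators alternate in sign. Put $b_j=\psi^{-1}(j)$ for large integers $j$.

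\begin{lm}\label{ref}
There exist $\varrho\in(0,1)$, an integer $j_0$, and a solution $V_0$ of $\Delta V_0+V_0=0$ in $\{d>-\varrho/(2k)\}$ such that $|V_0|\leq Ce^\Psi$ and
$$(-1)^j\int_{b_j}^\infty V_0|_S(s,\vartheta)\,ds\geq\frac{2e^{-j}}{k(b_j)}\qquad\text{for all }j\geq j_0\text{ and all }\vartheta.$$
\end{lm}

\begin{proof}
In a meridian half-plane, take orthonormal coordinates centered at the point $s=b_j$ of $S$, along the generator and the inner normal. Multiply them by $k(b_j)$ and call the result $(X_1,X_2)$. Let $c_1=\frac14\sin\alpha$. Let $\chi_0\geq0$ be smooth and radial, supported in $\{|X|<c_1\}$ and equal to $1$ for $|X|\leq c_1/2$. For $\varrho<c_1/4$, consider the axisymmetric functions
$$A_j=(-1)^je^{-j}\chi_0(X)\frac{X_1}{X_1^2+(X_2+\varrho)^2},\qquad A=\sum_{j\geq j_0}A_j.$$
For large $j_0$, the supports are disjoint and lie in $\{|d|<1/k\}$. On their parts in $\{d>-\varrho/(2k)\}$ we have $X_2+\varrho\geq\varrho/2$.

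Let $f=(\Delta+1)A$ on $\{d>-\varrho/(2k)\}$, and $f=0$ elsewhere. The fraction above is harmonic in $X$, and $\Delta=\partial_\rho^2+\partial_3^2+\rho^{-1}\partial_\rho$ on axisymmetric functions. Therefore
$$|f|\leq k^2e^{-\psi}\big(C+C_\varrho(k\rho)^{-1}+C_\varrho k^{-2}\big),$$
with $C$ independent of $\varrho$. Taking $j_0$ large in terms of $\varrho$, we get $\|f\|_\sharp\leq C$ independently of $\varrho$.

Put $V_0=A-\cP f$. Each $A_l$ is odd in $X_1$, so its integral along a whole generator is zero. Hence
$$(-1)^je^jk(b_j)\int_{b_j}^\infty V_0|_S\,ds\geq\int_0^{c_1/2}\frac{X_1\,dX_1}{X_1^2+\varrho^2}-C.$$
The right-hand side is at least $2$ when $\varrho$ is small.
\end{proof}

\section{Construction of the boundary}\label{s4}
Let $\mathcal C=\{-\varrho/(4k)\leq d\leq0\}$. By interior estimates, $|\nabla^lV_0|\leq C_lk^le^{-\psi}$ on $\mathcal C$.

\begin{df}
A function $V$, smooth near $\mathcal C$, is \emph{admissible} if
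$$|\nabla^l(V-V_0)|\leq c_0k^le^{-\psi}\quad\text{on }\mathcal C,\qquad0\leq l\leq n+2.$$
The constant $c_0>0$ is fixed so small that every admissible $V$ satisfies
\begin{equation}\label{sign}
(-1)^j\int_{b_j}^\infty V|_S\,ds\geq\frac{e^{-j}}{k(b_j)}\qquad\text{for all }j\geq j_0\text{ and all }\vartheta.
\end{equation}
\end{df}

The construction uses six parameters, which will be chosen in this order:
$$M\text{ large},\quad R\text{ large},\quad P\text{ large},\quad\tau\text{ small},\quad J\text{ large},\quad\eps\text{ small}.$$
They govern, respectively, the thickness of a boundary layer, the length, density, taper and starting level of the fins, and the spacing of the needles. In this section and the next, $C$ and $c$ do not depend on these parameters or on $V$. Further dependence is shown by subscripts, and $C_J$ may depend on all the parameters except $\eps$.

Let $V$ be admissible, and let $g=\partial_\nu V$ on $S$, where $\nu$ is the outer normal of $D$. Fix a smooth $\chi_1:\R\to[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put
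$$g_2=\chi_1(\psi-J)g,\qquad g_1=g-g_2,\qquad\mathfrak g=\frac{(-\partial_s)^n(\rho g_2)}{(n-1)!}.$$
By Taylor's formula,
\begin{equation}\label{taylor}
\rho g_2(s,\vartheta)=\int_s^\infty(s'-s)^{n-1}\mathfrak g(s',\vartheta)\,ds',\qquad|\mathfrak g|+k^{-1}|\nabla\mathfrak g|\leq C\rho k^{n+1}e^{-\psi}.
\end{equation}
The fins will produce the flux $g_2$, and the needles the flux $g_1$.

\subsection{The fins}
Let $s^{(l)}=\psi^{-1}(J+l/P)$ for $l\geq0$. Divide each ring $s^{(l)}\leq s<s^{(l+1)}$ into $\lceil P(k\rho)(s^{(l)})\rceil$ congruent cells. To each cell we assign two fins, one with each sign.

We index the fins by $i$. Let $\varsigma_i=\pm1$ be the sign of the fin, $s_i=s^{(l)}$ the lower level of its cell, and $I_i$ the angular interval of its cell. Write $k_i,\rho_i,\psi_i$ for the values of $k,\rho,\psi$ at $s_i$. Let $j(i)$ be the integer such that
$$R\leq\psi_i-j(i)<R+2,\qquad(-1)^{j(i)}=\varsigma_i.$$
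The fin will be attached along $b_{j(i)}<s<s_i$, at an angle $\vartheta_i\in I_i$ chosen below. We use the variables
$$r=k_i(s_i-s),\qquad z=k_i\rho_i(\vartheta-\vartheta_i),\qquad\ell_i=k_i(s_i-b_{j(i)}).$$
As $J\to\infty$, the ratios $k/k_i$ and $\rho/\rho_i$ tend to $1$ on $\{|\psi-\psi_i|\leq3R\}$, uniformly in $i$. We may therefore assume that $R-1\leq\ell_i\leq R+3$, and that $|\psi_i-\psi-r|\leq1$ on this set.

Let $\sigma_i=\sigma_{\ell_i}(V|_S)$, computed in these variables. The kernel in \eqref{sensor} equals $\frac{4n^2}\pi\ell^{-n-1}(1+O((\ell-r)/\ell))$, and $|V|\leq Ce^{-\psi}$ on $S$. Hence
$$\sigma_i=\frac{4n^2}\pi\ell_i^{-n-1}\Big(k_i\int_{b_{j(i)}}^\infty V|_S(s,\vartheta_i)\,ds+O\big(e^{-j(i)}/R\big)\Big).$$
For large $R$, \eqref{sign} gives $\varsigma_i\sigma_i\asymp E_Re^{-\psi_i}$, whatever $\vartheta_i$ is. Define a coefficient $c_i$ and the thickness $w_i$ by
\begin{equation}\label{ci}
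c_i=\frac12\iint_{\text{cell of }i}\mathfrak g\,ds\,d\vartheta+\varsigma_iC_0P^{-2}k_i^{n-1}e^{-\psi_i},\qquad w_i=\frac{c_i}{k_i^{n-1}\sigma_i}.
\end{equation}
By \eqref{taylor}, the integral is $O(P^{-2}k_i^{n-1}e^{-\psi_i})$. We can thus fix the constant $C_0$ so that
\begin{equation}\label{wi}
\varsigma_ic_i\asymp P^{-2}k_i^{n-1}e^{-\psi_i},\qquad cE_R^{-1}P^{-2}\leq w_i\leq w_*:=CE_R^{-1}P^{-2}.
\end{equation}

Consider the following sets in the $x'$-plane:
$$\mathcal R_i=\{-1\leq r\leq\ell_i+1,\ |z|\leq w_*\}.$$
We choose the angles $\vartheta_i$ successively, each in the middle third of $I_i$, so that the $\mathcal R_i$ are disjoint. This is possible for large $R$. Indeed, at each step at most $CRP$ earlier sets can interfere. They exclude values of $k_i\rho_i\vartheta_i$ of total length at most $CRPw_*\leq CR/(E_RP)$, while $k_i\rho_i|I_i|\asymp1/P$. The angles and the sets $\mathcal R_i$ do not depend on $V$.

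In a meridian half-plane, place a copy of $k_i^{-1}\mathsf T_{\ell_i}$ outside $D$, with its vertex at the point $s=s_i$ of $S$ and its side $\theta=0$ along $b_{j(i)}<s<s_i$. The fin $\mathsf F_i$ is the set of points whose meridian position lies in this sector and which satisfy
\begin{equation}\label{taper}
|z|<\tfrac12w_i(1+\tau k_id).
\end{equation}
Its mouth is the part of $S$ where $0<r<\ell_i$ and $|z|<w_i/2$.

The outer side of the sector makes an angle $\alpha/2$ with the vertical, and its arc has slope at most $\tan\alpha$. So the sector lies vertically below its side $\theta=0$. It has the form $\{0<-d<\mathsf d_i(\rho)\}$, where $\mathsf d_i$, extended by zero, has a Lipschitz constant depending only on $\alpha$. Therefore
\begin{equation}\label{depth}
\mathsf F_i=\Big\{0<-d<\min\Big(\mathsf d_i(\rho),\frac{(1-2|z|/w_i)_+}{\tau k_i}\Big)\Big\}.
\end{equation}
By \eqref{wi}, the depth in \eqref{depth} is a function of $x'$ supported in $\mathcal R_i$, with Lipschitz constant at most $CE_RP^2/\tau$. \emph{This bound does not depend on $i$.}

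For a trace $a$ on the mouth, let $\cD_i(a,a)$ be the minimum of $\int_{\mathsf F_i}(|\nabla A|^2-A^2)$ over all extensions $A$ of $a$. To compare this with the model, map the prism $\mathsf T_{\ell_i}\times(-w_i/2,w_i/2)$ onto $\mathsf F_i$ by placing the sector as above and multiplying $z$ by $1+\tau k_id$. On the mouth, this map preserves $(r,z)$. Its differential is $k_i^{-1}$ times a matrix within $CR(\tau+(k_i\rho_i)^{-1})$ of an orthogonal one. After rescaling, the term $A^2$ carries a factor $k_i^{-2}$, and it is controlled by the Poincar\'e inequality \eqref{poinc}. So the minimum exists for large $J$. Comparing the two minima and polarizing, we get
\begin{equation}\label{pert}
|k_i\cD_i(a,a')-\cD^0(a,a')|\leq\eta\|a\|_*\|a'\|_*.
\end{equation}
Here $\eta\to0$ as $\tau\to0$ and $J\to\infty$ with $R$ fixed, uniformly in $i$ and $V$.

\subsection{The needles}
Let $\mathcal U$ be the open plane set $\{x'\neq0,\ \psi<J+1\}\setminus\bigcup_i\mathcal R_i$. Only finitely many $\mathcal R_i$ are involved here. Consider the closed squares of the grid $\eps\mathbb Z^2$ that are contained in $\mathcal U$. For each of them, let $p$ be the point at distance $10$ vertically below the point of $S$ over its center. We use $p$ as an index. Let $S_p$ be the part of $S$ over the square, and let $\varsigma_p=\pm1$ be its color in a checkerboard coloring.

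Let $\mathsf K_p$ be the open upward circular cone with vertex $p$ and half-angle $\eps/100$. For $\lambda_p\in[3,7]$, the needle is
$$\{x\in\mathsf K_p:\ |x-p|>\lambda_p\}\setminus\overline D.$$
Put $r_0=10-\eps\cot\alpha$. The \emph{cap} $\mathsf K_p\cap\{|x-p|=r_0\}$ lies outside $\overline D$. It separates the \emph{stub} of the needle, where $|x-p|>r_0$, from its \emph{tail}, where $\lambda_p<|x-p|<r_0$. For small $\eps$, the needle projects into the disc of radius $\eps/8$ about the center of its square. The stub has diameter at most $C\eps$, lies in $\mathcal C$, and contains $\mathsf K_p\cap\{r_0<|x-p|<r_0+\eps\}$.

Write $\langle a\rangle_p$ for the mean of $a$ on the cap. Let $\cT_p(a,a)$ be the minimum of $\int_{\rm tail}(|\nabla A|^2-A^2)$ over the functions $A$ that equal $a-\langle a\rangle_p$ on the cap and have zero mean on every spherical section of the tail. These sections have Poincar\'e constant $O(\eps)$, so the problem is coercive. As a competitor, subtract from $a$ its spherical means, reflect it radially across the cap, and cut it off at distance $\eps$. This gives
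\begin{equation}\label{Tp}
0\leq\cT_p(a,a)\leq C\int_{\rm stub}|\nabla a|^2.
\end{equation}

Let $C_2$ be one plus the supremum of $|g_1|$ over $S$ and over all admissible $V$. The flux required from the needle is
\begin{equation}\label{qp}
\mathsf q_p=\int_{S_p}(g_1+\varsigma_pC_2)\,d\sigma,\qquad\text{so that}\qquad\varsigma_p\mathsf q_p\geq\eps^2.
\end{equation}

Let $\cO(V,\lambda)$, where $\lambda=(\lambda_p)$, be the domain obtained by attaching all fins and needles to $D$. Each set $\{x\in\mathsf K_p:|x-p|>\lambda_p\}$ is a Lipschitz epigraph, and the attached pieces have disjoint projections. By \eqref{depth},
\begin{equation}\label{graph}
\cO(V,\lambda)=\{x_3>h(x')\},\qquad 0\leq|x'|\cot\alpha-h(x')\leq10,
\end{equation}
where $h$ is Lipschitz with a constant independent of $V$ and $\lambda$.

\section{Weighted estimates in the boundary layer}\label{s5}
Let $L$ be the layer $\{0<d<1/(Mk)\}$ with all the stubs attached. It does not depend on $V$ or $\lambda$. Let $\cH$ be the space of functions in $H^1(L)$ that vanish on $\{d=1/(Mk)\}$, with the norm $\|a\|=|\nabla a|_{L^2(L)}$. For small $\eps$, integration along vertical lines gives
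\begin{equation}\label{vert}
\int_Lk^2a^2\,dx\leq CM^{-2}\|a\|^2,\qquad\int_Ska^2\,d\sigma\leq CM^{-1}\|a\|^2.
\end{equation}
Define
\begin{align*}
\fB(e,\varphi)&=\int_L(\nabla e\cdot\nabla\varphi-e\varphi)+\sum_i\cD_i(e,\varphi)+\sum_p\cT_p(e,\varphi),\\
\fR(\varphi)&=\int_Sg\varphi\,d\sigma+\sum_i\cD_i(V,\varphi)+\int_{\rm stubs}(\nabla V\cdot\nabla\varphi-V\varphi)+\sum_p\big(\cT_p(V,\varphi)-\mathsf q_p\langle\varphi\rangle_p\big).
\end{align*}
The functional $\fR$ measures the failure of $V$ to satisfy the boundary condition. We will correct it by solving $\fB(e,\cdot)=-\fR$.

We first define the weights. The map $\Xi(x')=(\psi(s)-\psi(0))x'/|x'|$ is a homeomorphism of $\R^2$, and both singular values of its differential are comparable to $k$. For $q\in\R^2$, put $\zeta=\exp(-|\Xi-\Xi(q)|/R)$. Let $\zeta_i$ be its value at $(s_i,\vartheta_i)$. Then $\zeta\asymp\zeta_i$ for $-1\leq r\leq\ell_i+1$ and $\vartheta\in I_i$, and
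\begin{equation}\label{zeta}
\sum_iP^{-2}\zeta_i^2\leq C\int_Sk^2\zeta^2\,d\sigma\leq CR^2.
\end{equation}

Next, let $\Pi$ be a map of the plane that sends $(r,z)$ to $(r,0)$ for $0\leq r\leq\ell_i$ and $|z|\leq w_*/2$, and that sends the disc of radius $\eps/8$ under each needle to its center. Using piecewise linear cutoffs, we can take $\Pi$ to be $C$-Lipschitz, to preserve each $\mathcal R_i$ and each square, and to be the identity elsewhere. Put
$$\omega=\omega_q=(k^{1/2}e^\psi\zeta)\circ\Pi.$$
Then $\omega\asymp k^{1/2}e^\psi\zeta$ and $|\nabla\log\omega|\leq Ck$. Moreover, $\omega$ is constant on each stub, depends only on $r$ on the mouth of each fin, and does not depend on $V$ or $\lambda$.

\begin{prop}\label{layer}
One can fix $M$ with the following property. For every $\delta>0$, the parameters $R,P,\tau,J,\eps$ can be chosen so that, for all admissible $V$, all $\lambda$, all $q$ and all $a,a'\in\cH$,
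$$|\fB(a/\omega,\omega a')|\leq C_R\|a\|\|a'\|,\qquad\fB(a/\omega,\omega a)\geq\tfrac12\|a\|^2,\qquad|\fR(\omega a)|\leq\delta\|a\|.$$
\end{prop}

\begin{proof}
On the mouth of $\mathsf F_i$, in the variables $(r,z)$, put
$$a_i=k_i^{-1/2}a,\qquad V_i=e^{\psi_i}V,\qquad\omega_i=\frac{\omega}{k_i^{1/2}e^{\psi_i}\zeta_i}.$$
Proposition \ref{model} applies to $\omega_i$ and $V_i$, with $K$ independent of the parameters. Extend $a$ by zero above the layer, reflect it vertically across $S$, and use the result as an extension to $\mathsf F_i$. Since the $\mathcal R_i$ are disjoint, this and \eqref{vert} give
\begin{equation}\label{star}
\sum_i\|a_i\|_*^2\leq C\|a\|^2.
\end{equation}
The first inequality of the proposition follows from \eqref{M1}, \eqref{pert}, \eqref{Tp}, \eqref{vert} and \eqref{star}.

\smallskip
\emph{Step 1. Averages over thin strips.}
For a function $F$ on $L$, let $\bar F_i(r)$ be the mean of $F|_S$ over $|z|<w_i/2$, and let $\tilde F_i(r)$ be its mean over $\vartheta\in I_i$. Put
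$$Q_i=\{0<r<\ell_i,\ \vartheta\in I_i,\ 0<d<1/(Pk_i)\}.$$
For $P\geq2M$ these sets lie in $L$, and each point belongs to at most $CRP$ of them. A section of $Q_i$ at fixed $r$ is a rectangle with comparable sides. The mouth occupies a fraction $\asymp w_iP\asymp(E_RP)^{-1}$ of its lower side. We apply H\"older's inequality and the scale invariant Poincar\'e inequality from $H^1$ of a square to $L^4$ of a side. Integrating in $r$, we get
\begin{equation}\label{samp}
\int_0^{\ell_i}|\bar F_i-\tilde F_i|^2\,dr\leq C_RP^{1/2}k_i\int_{Q_i}|\nabla F|^2\,dx.
\end{equation}

Let $\mathsf m_i$ be the function $\mathsf m$ for $\ell=\ell_i$, and let $S_i=\overline{Q_i}\cap S$. Each level has two fins at a given angle, and the levels are $1/P$ apart in $\psi$. Hence, almost everywhere,
$$\sum_iP^{-1}\mathsf m_i\one_{S_i}\leq C,\qquad\sum_iP^{-1}\one_{S_i}\leq CR.$$
Let $\bar a_i$ and $\tilde a_i$ denote the two means of $F=k_i^{-1/2}a$. By Jensen's inequality, $\int\mathsf m_i\tilde a_i^2\,dr\leq CP\int_{S_i}\mathsf m_ika^2\,d\sigma$, and the same holds without $\mathsf m_i$. Together with \eqref{samp} and \eqref{vert}, this gives
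\begin{align}
\sum_iP^{-2}\int_0^{\ell_i}\mathsf m_i\bar a_i^2\,dr&\leq(CM^{-1}+C_RP^{-1/2})\|a\|^2,\label{S1}\\
\sum_iP^{-2}\int_0^{\ell_i}\bar a_i^2\,dr&\leq(CR+C_RP^{-1/2})\|a\|^2.\label{S2}
\end{align}

\smallskip
\emph{Step 2. Coercivity.}
The integral over $L$ in $\fB(a/\omega,\omega a)$ equals
$$\int_L|\nabla a|^2-(1+|\nabla\log\omega|^2)a^2\geq(1-CM^{-2})\|a\|^2.$$
The needle terms equal $\cT_p(a,a)\geq0$. By \eqref{pert}, \eqref{M1}, \eqref{M2} and \eqref{wi},
$$\cD_i(a/\omega,\omega a)\geq-CP^{-2}\int_0^{\ell_i}\mathsf m_i\bar a_i^2\,dr-C_R\eta\|a_i\|_*^2.$$
Summing with \eqref{star} and \eqref{S1}, we obtain
\begin{equation}\label{coer}
\fB(a/\omega,\omega a)\geq\big(1-CM^{-1}-C_R(P^{-1/2}+\eta)\big)\|a\|^2.
\end{equation}
The constant $C$ does not depend on $R$. We now fix $M$ so that $CM^{-1}\leq1/4$.

\smallskip
\emph{Step 3. The flux of the fins.}
Let $\varphi=\omega a$. By \eqref{pert} and \eqref{M1},
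$$|\cD_i(V,\varphi)-\zeta_i\cD^0(V_i,\omega_ia_i)|\leq C_R\eta\,\zeta_iw_i^{1/2}\|a_i\|_*.$$
The choice \eqref{ci} of $w_i$ gives
$$\zeta_iw_i\sigma_{\ell_i}(V_i)\int_0^{\ell_i/3}r^{n-1}\omega_i\bar a_i\,dr=c_i\int_{\{0<r<\ell_i/3\}}(s_i-s)^{n-1}\bar\varphi_i\,ds.$$
We apply \eqref{M3} and sum by the Cauchy--Schwarz inequality, using \eqref{wi}, \eqref{zeta}, \eqref{star} and \eqref{S2}. The result is
\begin{equation}\label{F1}
\begin{aligned}
&\sum_i\Big|\cD_i(V,\varphi)+c_i\int_{\{0<r<\ell_i/3\}}(s_i-s)^{n-1}\bar\varphi_i\,ds\Big|\\
&\qquad\leq\big(CR^{3/2}(E_R^{-1/2}+R^{-2n})+C_R(P^{-1/4}+\eta)\big)\|a\|.
\end{aligned}
\end{equation}
On $Q_i$ we have $|\nabla\varphi|\leq Ck_i^{1/2}e^{\psi_i}\zeta_i(|\nabla a|+k|a|)$. So, by \eqref{samp}, replacing $\bar\varphi_i$ by $\tilde\varphi_i$ in \eqref{F1} adds an error of at most
\begin{equation}\label{F2}
C_R\sum_iP^{-7/4}\zeta_i\big||\nabla a|+k|a|\big|_{L^2(Q_i)}\leq C_RP^{-1/4}\|a\|.
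\end{equation}
After this replacement, the terms containing $c_i$ add up to $\iint\mathfrak h\varphi\,ds\,d\vartheta$, where
$$\mathfrak h(s,\vartheta)=\sum_i\frac{c_i}{|I_i|}\one_{I_i}(\vartheta)\,(s_i-s)^{n-1}\one_{\{0<k_i(s_i-s)<\ell_i/3\}}.$$
We claim that
\begin{equation}\label{F3}
|\mathfrak h-\rho g_2|\leq(Ce^{-R/5}+C_RP^{-1})\,\rho ke^{-\psi}.
\end{equation}
Both $\mathfrak h$ and $g_2$ vanish where $\psi<J-R$, so let $\psi(s)\geq J-R$. For the cells with $0<\psi_i-\psi(s)\leq R/4$, both fins contribute, and the terms with $C_0$ in \eqref{ci} cancel. What remains is a Riemann sum, with mesh $\asymp1/(Pk)$, for the corresponding part of the integral in \eqref{taylor}. Its error is at most $C_RP^{-1}\rho ke^{-\psi}$.

For the other terms, put $t=\psi(s')-\psi(s)$. Then $s'-s\leq Ct/k(s)$, and the ratios $k(s')/k(s)$ and $\rho(s')/\rho(s)$ grow at most polynomially in $t$. By \eqref{wi} and \eqref{taylor}, the rest of the sum and the rest of the integral are each at most $C\rho ke^{-\psi}\int_{R/4-1}^\infty t^Ce^{-t}dt$. This proves \eqref{F3}.

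Finally, \eqref{zeta} and \eqref{vert} give $\int_Ske^{-\psi}|\varphi|\,d\sigma\leq CR\|a\|$. Combining this with \eqref{F1}--\eqref{F3}, we find
\begin{equation}\label{F4}
\Big|\int_Sg_2\varphi\,d\sigma+\sum_i\cD_i(V,\varphi)\Big|\leq\big(CR^{-1}+C_R(P^{-1/4}+\eta)\big)\|a\|.
\end{equation}

\smallskip
\emph{Step 4. The flux of the needles.}
The part of $\int_S|g_1\varphi|\,d\sigma$ over $\bigcup_i\mathcal R_i$ is at most
$$C\Big(\sum_i\zeta_i^2Rw_*\Big)^{1/2}\|a\|\leq CR^{3/2}E_R^{-1/2}\|a\|.$$
Since $\zeta\leq1$, the $H^1$ norm of $\varphi$ on $L\cap\{\psi<J+2\}$ is at most $C_J\|a\|$, uniformly in $q$. Below, $o(1)$ denotes a quantity that tends to $0$ with $\eps$, uniformly in $V$, $\lambda$ and $q$.

The part of $\mathcal U$ not covered by the squares has measure $o(1)$. The checkerboard function $\sum_p\varsigma_p\one_{S_p}$ tends to $0$ weakly in $L^2(S)$, and the trace on a bounded part of $S$ is a compact operator into $L^2$. Hence
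$$\Big|\int_Sg_1\varphi\,d\sigma-\sum_p\int_{S_p}(g_1+\varsigma_pC_2)\varphi\,d\sigma\Big|\leq\big(CR^{3/2}E_R^{-1/2}+o(1)\big)\|a\|.$$
Let $L_p$ be the part of $L$ over the square of index $p$. Vertical integration in the stub and the Poincar\'e inequality on $L_p\cap\{0<d<\eps\}$ give
$$\int_{S_p}|\varphi-\langle\varphi\rangle_p|\,d\sigma\leq C\eps^{3/2}|\nabla\varphi|_{L^2(L_p)}.$$
There are at most $C_J\eps^{-2}$ needles. So the sum over $p$ above differs from $\sum_p\mathsf q_p\langle\varphi\rangle_p$ by at most $C_J\eps^{1/2}\|a\|$.

The stubs have total volume at most $C_J\eps$. By \eqref{Tp}, the integral over the stubs and the terms $\cT_p(V,\varphi)$ in $\fR$ contribute at most $C_J\eps^{1/2}\|a\|$. Together with \eqref{F4}, we obtain
\begin{equation}\label{res}
|\fR(\omega a)|\leq\big(CR^{-1}+C_R(P^{-1/4}+\eta)+o(1)\big)\|a\|.
\end{equation}
In \eqref{coer} and \eqref{res}, choose first $R$, then $P$, then $\tau$ and $J$, and finally $\eps$.
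\end{proof}

By the Lax--Milgram theorem, for each $q$ there is a unique $e\in\omega_q^{-1}\cH$ such that
\begin{equation}\label{corr}
\fB(e,\varphi)+\fR(\varphi)=0\qquad\text{for all }\varphi\in\omega_q\cH.
\end{equation}
For fixed $q$ and $q'$, the ratio $\omega_q/\omega_{q'}$ is bounded above and below, and its logarithm has gradient $O(k)$. By \eqref{vert}, the spaces $\omega_q^{\pm1}\cH$ do not depend on $q$. Hence $e$ does not depend on $q$, and
\begin{equation}\label{ebound}
\sup_{q\in\R^2}\|\omega_qe\|\leq8\delta.
\end{equation}
In fact the bound is $2\delta$. We keep the larger one for the case $\kappa\neq0$.

\section{Existence of trapped modes}\label{s6}
\begin{proof}[Proof of Theorem \ref{thm4}]
In Steps 1--4 we take $\kappa=0$.

\smallskip
\emph{Step 1. The fixed point map.}
Choose a smooth function $\chi$, equal to $1$ for $d\leq1/(3Mk)$ and to $0$ for $d\geq2/(3Mk)$, with $|\nabla^l\chi|\leq C_Mk^l$ for $l=1,2$. Let $\mathcal B$ be the set of functions $f$ supported in $\{1/(3Mk)\leq d\leq2/(3Mk)\}$ with $\|f\|_\sharp\leq\delta_1$. It is a convex, weakly compact and weakly metrizable subset of $L^2(\R^3)$.

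For $f\in\mathcal B$, put
$$V=V_0-\cP f.$$
The function $\cP f$ solves the homogeneous equation in $\{-1/k<d<1/(3Mk)\}$. By Proposition \ref{solv} and interior estimates, $V$ is admissible if $\delta_1$ is small in terms of $M$. Fix such a $\delta_1$.

Given $f$ and $\lambda$, let $e$ solve \eqref{corr}, and set
$$f^\circ=2\nabla\chi\cdot\nabla e+e\,\Delta\chi.$$
On $B_q$ we have $\omega_q\asymp k_q^{1/2}e^{\psi(q)}$. So \eqref{ebound} and \eqref{vert} give $\|f^\circ\|_\sharp\leq C_M\delta$. Choose $\delta=\delta_1/C_M$, and fix all the parameters by Proposition \ref{layer}. Then $f^\circ\in\mathcal B$. From now on, constants may depend on all the parameters.

For each needle, let $y_p(r)$ be the solution of $y''+\frac2ry'+y=0$ with
$$y_p(r_0)=\langle V+e\rangle_p,\qquad y_p'(r_0)=-\mathsf q_p/|\text{cap}|\neq0.$$
It is a multiple of $\sin(r+c_p)/r$ for some $c_p$. Put $\Theta(r)=r-\arctan r$. The positive zeros of $y_p'$ are simple, and they are given by $\Theta(r)+c_p\in\pi\mathbb Z$. Let $\lambda_p^\circ$ be the unique zero with
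$$\Theta(r_0)-2\pi<\Theta(\lambda_p^\circ)<\Theta(r_0)-\pi.$$
We may assume that $9.9\leq r_0\leq10$. Then $\lambda_p^\circ$ lies in a fixed compact subset of $(3,7)$, and it depends continuously on the Cauchy data of $y_p$. We have defined a map $(f,\lambda)\mapsto(f^\circ,\lambda^\circ)$ from $\mathcal B\times\prod_p[3,7]$ to itself.

\smallskip
\emph{Step 2. Continuity.}
Let $f_l\rightharpoonup f$ and $\lambda_l\to\lambda$. By Proposition \ref{solv} and interior estimates, the corresponding functions $V$ converge locally uniformly on $\mathcal C$, with all their derivatives. So each $w_i$ and each $\mathsf q_p$ converges. By \eqref{ebound}, a subsequence of the corrections $e_l$ converges weakly in $\omega^{-1}\cH$.

A Lipschitz test function with bounded support meets only finitely many fins. Pull each of them back to the limiting fin by a dilation in $z$, and pull each tail back to the limiting tail by a radial dilation that fixes the cap. These maps tend to the identity in $C^1$. Hence the pulled-back forms $\cD_i$ and $\cT_p$ converge in norm. The pulled-back traces of $e_l$ converge weakly in $H^{1/2}$, and those of $V$ and of the test function converge strongly. We may therefore pass to the limit in \eqref{corr}.

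Such test functions are dense, and the solution of \eqref{corr} is unique. So the whole sequence $e_l$ converges weakly to $e$. It follows that $f_l^\circ\rightharpoonup f^\circ$ and $\lambda_l^\circ\to\lambda^\circ$. By the Schauder--Tychonoff theorem, the map has a fixed point $(f,\lambda)$.

\smallskip
\emph{Step 3. The eigenfunction.}
Let $\cO=\cO(V,\lambda)$. Put $U=V+\chi e$ on $D$ and on the stubs. On each fin, let $U$ be the extension that realizes $\cD_i(V+e,V+e)$. On each tail, let $U$ be the sum of $y_p(|x-p|)$ and the function that realizes $\cT_p(V+e,V+e)$. The traces agree on all mouths and caps, so $U$ is in $H^1$ on bounded parts of $\cO$.

By \eqref{corr}, $\Delta e+e=0$ in the layer. Hence $(\Delta+1)U=-f+f^\circ=0$ in $D$. It remains to test with a smooth, compactly supported $\varphi$ whose support lies in $\{d<1/(3Mk)\}$. For such $\varphi$,
$$\int_D(\nabla V\cdot\nabla\varphi-V\varphi)=\int_Sg\varphi\,d\sigma,\qquad\int_{\mathsf F_i}(\nabla U\cdot\nabla\varphi-U\varphi)=\cD_i(V+e,\varphi).$$
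On a tail, radial functions are orthogonal to functions with zero spherical means, both in $L^2$ and for the Dirichlet integral. Since $y_p'(\lambda_p)=0$, we get
$$\int_{\rm tail}(\nabla U\cdot\nabla\varphi-U\varphi)=\cT_p(V+e,\varphi)-\mathsf q_p\langle\varphi\rangle_p.$$
Adding all the contributions gives
$$\int_\cO(\nabla U\cdot\nabla\varphi-U\varphi)=\fB(e,\varphi)+\fR(\varphi)=0.$$

\smallskip
\emph{Step 4. Bounds.}
In $D$ we have $|V|\leq Ce^\Psi\leq Ce^{-Z^\gamma/2}$. By \eqref{ebound}, the $H^1$ norm of $e$ on $L\cap B_q$ is at most $Ce^{-\psi(q)}$. By \eqref{ebound}, \eqref{star} and \eqref{M1}, $|U|_{H^1(\mathsf F_i)}\leq Ce^{-\psi_i}$. Below a given height, the number of fins and the number of sets $B_q$ needed to cover the layer grow polynomially with the height. Summing, we obtain $U\in H^1(\cO)$ and a bound of the form \eqref{decay}. Then \eqref{eig} follows by density.

Taking $\varphi=1$ on one tail and using \eqref{qp}, we get $\eps^2\leq|\mathsf q_p|\leq C|U|_{H^1(\cO)}$. Taking $\varphi=U$ in \eqref{eig} gives $|U|_{H^1(\cO)}\leq C|U|_{L^2(\cO)}$. So $|U|_{L^2(\cO)}\geq c$, and we can normalize $U$. The properties of $h$ follow from \eqref{graph} and $\cot\alpha\geq8$.

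\smallskip
\emph{Step 5. Small $\kappa\neq0$.}
We keep all the parameters and the domains $\cO(V,\lambda)$, and make three changes.

First, we add $\kappa\int A^2\,d\sigma$, taken over $\partial\mathsf F_i$ minus the mouth, to the energy that defines $\cD_i$. The $w_i$ are bounded below, so the trace inequality on the prisms is uniform in $i$. Thus $\eta$ in \eqref{pert} increases by at most $C|\kappa|$.

Second, we add $\kappa\int e\varphi\,d\sigma$ to $\fB$ and $\kappa\int V\varphi\,d\sigma$ to $\fR$, both taken over $\partial\cO\cap\partial L$. By \eqref{vert}, \eqref{zeta} and the trace inequality on the stubs, this changes the estimates of Proposition \ref{layer} by $O(\kappa)$.

Third, on a tail, put
$$\mathfrak t_\kappa(A,\varphi)=\int_{\rm tail}(\nabla A\cdot\nabla\varphi-A\varphi)+\kappa\int_{\partial({\rm tail})\setminus{\rm cap}}A\varphi\,d\sigma.$$
Given a trace $a$ on the cap and $\mathsf q\in\R$, we seek an extension $A$ of $a$ and a number $\mathsf n$ such that
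\begin{equation}\label{tail}
\mathfrak t_\kappa(A,\varphi)+\mathsf q\langle\varphi\rangle_p+\mathsf n\int_{\mathsf K_p\cap\{|x-p|=\lambda_p\}}\varphi\,d\sigma
\end{equation}
vanishes for all $\varphi\in H^1({\rm tail})$ that are constant on the cap. This is a Fredholm problem of index zero. For $\kappa=0$, it splits into the coercive problem that defines $\cT_p$ and a Cauchy problem for the radial part $y$ of $A$. It is therefore uniquely solvable, and $\mathsf n=y'(\lambda_p)$.

By a Neumann series, the problem remains uniquely solvable for small $\kappa$, and the solution changes by $O(\kappa)$, uniformly in $\lambda_p\in[3,7]$. For general $\varphi$, the expression \eqref{tail} then depends only on the trace of $\varphi$ on the cap. It equals $\cT_p(a,\varphi)$ plus a bilinear form in $((a,\mathsf q),\varphi)$ of norm $O(\kappa)$. We take $a=V+e$ and $\mathsf q=\mathsf q_p$. We add the part of this remainder that is linear in $e$ to $\fB$, and the rest to $\fR$.

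For $|\kappa|\leq\kappa_0$ with $\kappa_0$ small, Proposition \ref{layer} now holds with $1/4$ and $2\delta$ in place of $1/2$ and $\delta$. So \eqref{corr} and \eqref{ebound} remain valid. We have $\mathsf n=y_p'(\lambda_p)-\mathsf r_p$, where $\mathsf r_p=O(\kappa)$ is continuous in $(f,\lambda)$. Define $\lambda_p^\circ$ as the unique solution of $y_p'(\lambda_p^\circ)=\mathsf r_p$ near the zero chosen in Step 1. That zero is simple, and the Cauchy data of $y_p$ stay in a compact set on which $y_p'(r_0)\neq0$. So, after decreasing $\kappa_0$, the number $\lambda_p^\circ$ is well defined, continuous, and lies in $[3,7]$.

The added terms are continuous in the sense of Step 2, so there is again a fixed point. At this point $\mathsf n=0$ for every needle. Taking $U=A$ on the tails, Steps 3 and 4 give \eqref{eig} and \eqref{decay}, with constants independent of $\kappa$.
\end{proof}

\section{Lack of null controllability}\label{s7}
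\begin{proof}[Proof of Theorem \ref{thm1}]
Fix $\gamma>4$, and first let $N=3$. For $j\geq j_1$ with $j_1$ large, apply Theorem \ref{thm4} with $\kappa=4^{-j}\beta$. Call the resulting objects $h_j$, $\cO_j$ and $U_j$. Put $x_j'=(2^{-j},0)$ and
$$H_j(x')=4^{-j}\min\big(h_j(4^j(x'-x_j'))-2^j,\,0\big).$$
This function is $L_0$-Lipschitz and is supported in the closed disc of radius $2^{-j}/4$ about $x_j'$. These discs are disjoint, so $H=\sum_{j\geq j_1}H_j$ is Lipschitz. Define
$$G=\{x:\ x'\in(-1,1)^2,\ H(x')<x_3<1\},\qquad x_0=0\in\Gamma.$$
Then $G$ is a bounded Lipschitz domain. Its part below $\{x_3=0\}$ is the disjoint union of the images of $\cO_j\cap\{X_3<2^j\}$ under the maps $X\mapsto x=(x_j',-2^{-j})+4^{-j}X$. These images shrink to $x_0$.

Let $\chi_2$ be smooth, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[3/4,\infty)$. Let $\phi_j$ be the function $\chi_2(2^{-j}X_3)U_j(X)$ on the $j$th image, extended by zero and normalized in $L^2(G)$. The $\phi_j$ are orthonormal. Test \eqref{eig} with the cutoff times an arbitrary function, and apply \eqref{decay} on the support of the gradient of the cutoff. With $\mu_j=16^j$, we get
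\begin{equation}\label{quasi}
|\mathfrak a(\phi_j,\varphi)-\mu_j(\phi_j,\varphi)_{L^2(G)}|\leq Ce^{-c\mu_j^{\gamma/4}}|\varphi|_{H^1(G)}\qquad\text{for all }\varphi\in H^1(G).
\end{equation}

For $N>3$, replace $G$ by $G\times(0,1)^{N-3}$. This domain is Lipschitz, because the uniform cone condition passes to products. Multiply $\phi_j$ by a fixed normalized Robin eigenfunction of the cube, and add its eigenvalue to $\mu_j$. Then \eqref{quasi} still holds, after increasing $j_1$ if necessary. In every dimension, and for each $G_0$ in the statement, $\phi_j$ vanishes on $G_0$ for all large $j$.

Let $y_0=\sum_j2^{-j}\phi_j$, and suppose that a solution $y$ of \eqref{det} satisfies $y(T)=0$. For large $j$, the control is orthogonal to $\phi_j$. So $m_j(t)=(y(t),\phi_j)_{L^2(G)}$ satisfies
$$|m_j'+\mu_jm_j|\leq Ce^{-c\mu_j^{\gamma/4}}|y(t)|_{H^1(G)},\qquad m_j(0)=2^{-j},\qquad m_j(T)=0.$$
It follows that
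$$2^{-j}\leq C\sqrt T\,e^{\mu_jT-c\mu_j^{\gamma/4}}|y|_{L^2(0,T;H^1(G))}.$$
Since $\gamma>4$, this is false for large $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
The stochastic integrals in the weak formulations have mean zero. If $y$ solves \eqref{fwd}, then $\mathbb Ey$ solves \eqref{det} with control $\mathbb Eu$. If $(y,Y)$ solves \eqref{bwd} with $y_T=y_0$, then $t\mapsto\mathbb Ey(T-t)$ solves \eqref{det} with control $-\mathbb Eu(T-t)$. In both cases, Theorem \ref{thm1} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Take $\gamma>4\max(1,\sigma)$ in the construction above. Let $\mathsf E_j$ be the spectral projection of the Robin Laplacian on $[\mu_j-1,\mu_j+1]$. Expanding \eqref{quasi} in eigenfunctions gives
$$|\phi_j-\mathsf E_j\phi_j|_{L^2(G)}\leq Ce^{-c\mu_j^{\gamma/4}}\sup_{|\mu-\mu_j|>1}\frac{(1+|\mu|)^{1/2}}{|\mu-\mu_j|}\leq C\mu_j^{1/2}e^{-c\mu_j^{\gamma/4}}.$$
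Since $\phi_j=0$ on $G_0$ for large $j$, we can take $f_j=\mathsf E_j\phi_j/|\mathsf E_j\phi_j|_{L^2(G)}$.
\end{proof}

\appendix
\section{Proof of Proposition \ref{model}}\label{sA}
We extend $\omega$ and $V$ to the prism so that they do not depend on $\theta$. The Poincar\'e inequality on $\mathsf T_\ell$, integrated in $z$, gives
\begin{equation}\label{poinc}
\int A^2\leq C_R\Big(\int|\nabla A|^2+\int_{\rm mouth}A^2\Big),
\end{equation}
uniformly in $w$. Using $\omega^{\pm1}A$ and $V$ as extensions, we obtain \eqref{M1}.

Write $a=\bar a+a^\perp$. The Dirichlet integral splits accordingly, and
$$\cD^0(a,b)=w\,\mathfrak d(\bar a,\bar b)+\cD^0(a^\perp,b^\perp),$$
where $\mathfrak d$ is the analogous form for the plane sector $\mathsf T_\ell$.

\smallskip
\emph{Step 1. The part with zero mean.}
Let $A$ be the minimizing extension of $a^\perp/\omega$. It has zero mean in $z$, so $\int\omega^2A^2\leq w^2\int|\partial_z(\omega A)|^2$. Since $Kw\leq1$,
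\begin{equation}\label{A1}
\cD^0(a^\perp/\omega,\omega a^\perp)=\int\nabla A\cdot\nabla(\omega^2A)=\int|\nabla(\omega A)|^2-|\omega'|^2A^2\geq0.
\end{equation}
Next, $|V^\perp|\leq C_Rw$. The extension $V^\perp(1-r\sin\theta/w)_+$ has gradient at most $C_R$, and its support has volume at most $C_Rw^2$. With \eqref{M1}, this gives
\begin{equation}\label{A2}
|\cD^0(V^\perp,\omega a^\perp)|\leq C_Rw\|a\|_*.
\end{equation}

\smallskip
\emph{Step 2. The kernel of $\mathfrak d$.}
The conformal map $re^{i\theta}\mapsto(r/\ell)^ne^{in\theta}$ sends $\mathsf T_\ell$ onto a quarter disc. Reflect evenly across the imaginary axis and the unit circle. In the half-plane, Douglas' formula states that the harmonic extension of $a$ has energy $\frac1{2\pi}\iint_{\R^2}|a(X)-a(X')|^2|X-X'|^{-2}$. We obtain
$$\mathfrak d(a,b)=\iint_{0<r<r'<\ell}\mathcal K(r,r')\,(a(r)-a(r'))(b(r)-b(r'))\,dr\,dr',$$
where, with $X=(r/\ell)^n$ and $X'=(r'/\ell)^n$,
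$$\mathcal K=\frac{n^2XX'}{\pi rr'}\sum_\pm\Big(\frac1{(X'\pm X)^2}+\frac1{(1\pm XX')^2}\Big).$$
Since $1-XX'\geq X'-X\geq X'(r'-r)/r'$, we have
\begin{equation}\label{K1}
0\leq\mathcal K\leq C(r/r')^{n-1}(r'-r)^{-2}.
\end{equation}
On the set $\mathcal E=\{r<\ell/3,\ r'>2\ell/3\}$, expansion in $X$ gives
\begin{equation}\label{K2}
\mathcal K=\frac{2n^2}\pi r^{n-1}\big((r')^{-n-1}+\ell^{-2n}(r')^{n-1}\big)\big(1+O((r/\ell)^{2n})\big).
\end{equation}

\smallskip
\emph{Step 3. Proof of \eqref{M2}.}
We have
$$\mathfrak d(\bar a/\omega,\omega\bar a)=\mathfrak d(\bar a,\bar a)-\iint_{r<r'}\mathcal K\,\frac{(\omega(r)-\omega(r'))^2}{\omega(r)\omega(r')}\,\bar a(r)\bar a(r')\,dr\,dr'.$$
The fraction is at most $C\min(1,(r'-r)^2)e^{r'-r}$. Both $r/r'$ and $(1+r'-r)^{-1}$ are at most $(1+r)/(1+r')$. By \eqref{K1}, the kernel of the last integral is therefore at most
$$C(1+r)^{n+1}e^{-r}\cdot e^{r'}(1+r')^{-n-1}\leq CE_R\,e^{-r/2}e^{-(\ell-r')/2}.$$
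So the integral is at most $CE_R(\int\mathsf m|\bar a|)^2\leq CE_R\int\mathsf m\bar a^2$. Together with \eqref{A1}, this proves \eqref{M2}.

\smallskip
\emph{Step 4. Proof of \eqref{M3}.}
Put $\varphi=\omega\bar a$ and consider $\mathfrak d(\bar V,\varphi)$. If $r'-r\leq1$, then
\begin{gather*}
|\bar V(r)-\bar V(r')|\leq Ce^r(r'-r),\\
|\varphi(r)-\varphi(r')|\leq Ce^{-r}\big(|\bar a(r)-\bar a(r')|+(r'-r)|\bar a(r)|\big).
\end{gather*}
Since $\mathcal K\,(r'-r)^2\leq C$, this region contributes at most
$$CR^{1/2}\big(\mathfrak d(\bar a,\bar a)^{1/2}+|\bar a|_{L^2}\big)\leq CR^{1/2}w^{-1/2}\|a\|_*.$$

If $r'-r>1$, then $\mathcal K\leq C$, and we expand the product into four terms. The terms $\bar V(r)\varphi(r)$, $\bar V(r')\varphi(r')$ and $\bar V(r)\varphi(r')$ are bounded by $C(|\bar a(r)|+|\bar a(r')|)$. Outside $\mathcal E$ we have $r'-r\leq2\ell/3$, so $|\bar V(r')\varphi(r)|\leq Ce^{2R/3}|\bar a(r)|$. All these terms together contribute at most
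$$CR^{3/2}e^{2R/3}|\bar a|_{L^2}\leq CE_RR^{-2n}|\bar a|_{L^2}.$$
By \eqref{K2}, the remaining term is
$$-\iint_{\mathcal E}\mathcal K\,\bar V(r')\varphi(r)\,dr\,dr'=-\sigma_\ell(\bar V)\int_0^{\ell/3}r^{n-1}\varphi\,dr+O\big(E_RR^{-2n}|\bar a|_{L^2}\big).$$
Finally, $|\sigma_\ell(\bar V)-\sigma_\ell(V)|\leq C_Rw$ and $|\bar a|_{L^2}\leq w^{-1/2}\|a\|_*$. Multiplying these estimates by $w$ and adding \eqref{A2}, we obtain \eqref{M3}.\qed

\end{document}
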